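# Exact expressivity of an analog quantum reservoir computer for modulated microwave signals

Claude

*Autonomous unpublished manuscript*

## Abstract

Senanian et al. realized an analog quantum reservoir computer with one oscillator and one qubit. They proved that it approximates every continuous function of the magnitude of a time-independent signal, and left the time-dependent case open. We determine the exact expressivity of this reservoir for digitally modulated signals, that is, streams of independent symbols drawn from an arbitrary distribution on a disk. With the control pulses fixed and the input gain varied in an arbitrarily small interval, a linear layer on central moments approximates a continuous functional of the distribution if and only if the functional is unchanged when a centrally symmetric distribution is rotated or reflected. We also characterize what one shot can compute. For distributions not confined to a line through the origin, the answer is the same with area-preserving linear maps in place of rotations and reflections, and about $\lambda^{-4}$ rounds suffice at any sufficiently small gain $\lambda$. On some tasks this beats, by an arbitrarily large power of $1/\lambda$, every receiver that collects each symbol in a fresh vacuum mode.

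## Introduction

A quantum reservoir computer (QRC) sends a signal through fixed quantum dynamics and trains only a classical linear layer. Its expressivity is the class of functions of the signal that this layer can approximate. Senanian et al. [1] built a QRC in which microwave signals displace an oscillator between repeated measurements of a qubit and of the oscillator's parity. Their theorem (Ref. [1], Appendix G) concerns a constant displacement $\beta$: central moments of the parity outcomes approximate every continuous function of $|\beta|$ as their order tends to infinity. They also classified radio-frequency modulation schemes experimentally, and named the expressivity for time-dependent signals as an open question.

Universality is known for several other families of quantum reservoirs [2–5], and Soh [6] has characterized the functions reachable by a squeezed-light reservoir. A distribution of displacements can be learned with entangled probes [7], or with control displacements matched to the Fourier component of interest [8]. Displacements can also be classified with trained circuits [9]. These results do not apply to the protocol of Ref. [1], which starts in vacuum and has only two control settings.

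Here we answer the open question for modulated signals, with conditions that are necessary and sufficient, both for many shots (Theorem 2) and for one shot (Theorem 4). The domain grows from the single number $|\beta|$ to the infinite-dimensional space of symbol distributions. The main idea is that, for weak signals, the measurement record samples the characteristic function of the symbols along a hidden planar Brownian path. Recovering a function from such data is a scenery-reconstruction problem. Gross [10] studied Brownian scenery reconstruction in a different setting, and we prove the version we need from scratch.

### Setup and protocol

We identify $\mathbb C$ with $\mathbb R^2$ and write $x\cdot y=\operatorname{Re}(\bar xy)$ and $x\wedge y=\operatorname{Im}(\bar xy)$. Displacements $D$ and the parity $\Pi$ satisfy
$$D(x)D(y)=e^{-ix\wedge y}D(x+y),\qquad \Pi D(x)\Pi=D(-x),\qquad \langle0|D(x)|0\rangle=e^{-|x|^2/2}.\tag{1}$$

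A *source* is a probability measure $\mu$ on the closed unit disk. The set $\mathcal P$ of sources is compact in the weak topology. A constellation is a finitely supported source, and a time-independent signal is a point mass. We call $\mu$ *symmetric* if it is invariant under $u\mapsto-u$, and *planar* if $\Sigma=\mathbb E[uu^T]$ is invertible. The image of $\mu$ under a linear map $L$ is $L\mu$.

We use the lossless gate model of Ref. [1]. A *shot* starts in vacuum and lasts $M$ rounds. In round $n$, two symbols $u_n,v_n$ arrive, one on each side of the qubit's $\pi$ pulse. The symbols are independent with law $\mu$, and are scaled by an input gain $\lambda>0$. The gates and the qubit measurement act on the oscillator through the Kraus operators
$$K_r=\tfrac12\left[e^{i\lambda a_n\cdot u_n}D(\lambda u_n)+ir\,e^{-i\lambda a_n\cdot v_n}D(\lambda v_n)\right],\qquad r=\pm1\tag{2}$$
(see Methods). The control vector $a_n$ alternates between two fixed orthogonal vectors $a_1,a_2$ of equal, nonzero length. Each round ends with a parity measurement, with outcome $\sigma_n=\pm1$. The $2M$ outcomes form the *record*.

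A *moment readout* concatenates the records of finitely many independent shots, each with its own length and gain. It returns an affine function of finitely many means and central moments $\mathbb E\prod_l(x_{i_l}-\mathbb Ex_{i_l})$ of the resulting string. As in the theorem of Ref. [1], indices may repeat and expectations are exact.

## Results

### Expressivity for time-independent signals

We begin in the setting of the original theorem, where moments of unbounded order turn out to be unnecessary.

**Proposition 1.** *Let $\lambda=1$ and $\mu=\delta_\beta$, and use only the parity outcomes, without concatenating shots. As $M\to\infty$, affine functions of the means and covariances uniformly approximate every continuous function of $|\beta|\in[0,1]$. Affine functions of the means do not, and neither do affine functions of all the outcome probabilities.*

The proof is in Appendix A.

### Expressivity for digitally modulated signals

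Call two sources *equivalent* if they are equal, or if they are symmetric and $\mu'=R\mu$ for some $R\in O(2)$.

**Theorem 2.** *Let $\Lambda\subset(0,\infty)$ be any bounded infinite set of gains.*

*(a) Two sources give the same record distribution for all $M$ and all $\lambda\in\Lambda$ if and only if they are equivalent.*

*(b) A continuous $F:\mathcal P\to\mathbb R$ is a uniform limit of moment readouts with gains in $\Lambda$ if and only if $F(R\mu)=F(\mu)$ for every symmetric $\mu$ and every $R\in O(2)$.*

Part (a) is proved in Appendix E, and part (b) is deduced from it in Methods. By (a), no other classical processing can enlarge the class in (b). The choice $F(\mu)=f(\mathbb Eu)$ gives every continuous function of a constant input $\beta$, including its phase.

Ref. [1] describes the record distribution as a fingerprint of the modulation scheme. Theorem 2 justifies this description at a single gain as well.

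**Corollary 3.** *For inequivalent sources $\mu,\mu'$, there is an $M$ with the following properties.*

*(a) The record distributions differ at every gain outside a locally finite set.*

*(b) If both sources are symmetric constellations with algebraic points and weights, the distributions differ whenever $\lambda^2>0$ is algebraic.*

*(c) If photon loss with transmissivity $\eta^2$ is inserted between rounds, the distributions differ for almost every $(\lambda,\eta)\in(0,\infty)\times(0,1)$.*

Part (b) covers the usual phase-shift-keying (PSK) and quadrature-amplitude constellations.

### Expressivity of a single shot

Theorem 2 ignores sampling noise. The next theorem includes it, and uses one gain and one trajectory.

**Theorem 4.** *Let $\mathcal K$ be a compact set of planar sources and let $F:\mathcal K\to\mathbb R$ be continuous. The following are equivalent.*

*(i) $F(L\mu)=F(\mu)$ whenever $\mu$ is symmetric, $|\det L|=1$ and $\mu,L\mu\in\mathcal K$.*

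*(ii) For every $\delta>0$ there are a gain $\lambda$, a length $M$ and a function $\hat F$ of the record of one shot such that*
$$\sup_{\mu\in\mathcal K}\mathbb E_\mu|\hat F-F(\mu)|\le\delta .$$

*When they hold, one can take any sufficiently small $\lambda$, with $M=\lceil\lambda^{-4}\rceil$ and $|\hat F|\le\max|F|$.*

Thus $\hat F$ is a linear layer with bounded weights on the one-hot encoding of the record. The proof (Appendix D) gives it a much smaller description, as a clipped polynomial in finitely many block averages of the record. The polynomial does not depend on $\lambda$.

The exponent $4$ does not depend on $F$, which yields a sensing advantage. Let $d$-PSK be the uniform distribution on the $d$-th roots of unity.

**Corollary 5.** *Fix $d\ge3$. As $\lambda\to0$, one shot with $2\lceil\lambda^{-4}\rceil$ symbols distinguishes $d$-PSK from $2d$-PSK with error probability tending to zero. A receiver that obtains each symbol $u$ as a separate coherent state $|\lambda u\rangle$ needs at least $d!\,\lambda^{-2d}/18$ symbols to reach error probability $1/3$, even with collective measurements.*

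The lower bound applies in particular to heterodyne detection, homodyne detection and photon counting. Kannan et al. [8] obtained related separations with engineered probes. Here the untrained reservoir achieves one starting from vacuum.

The symbols need not be independent if the target depends only on the symmetrization $\bar\mu$, the law of $\pm u$ with a fair sign.

**Corollary 6.** *With $\mathcal K$ and $F$ as in Theorem 4, suppose that $F(\mu)=F(\mu')$ whenever $\bar\mu'=L\bar\mu$ with $|\det L|=1$. Then $\hat F$ can be chosen to use only parity outcomes, and to satisfy $\limsup_{\lambda\to0}\mathbb E|\hat F-F(\mu)|\le\delta$ for every stationary ergodic symbol sequence with marginal $\mu\in\mathcal K$.*

## Discussion

We have determined which properties of a memoryless modulated signal the reservoir of Ref. [1] can compute. With many shots, it misses only the orientation of a symmetric source. With one shot, it also cannot reliably detect an area-preserving deformation of such a source, because that deformation has the same effect as squeezing the initial vacuum.

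The results have limits. Theorem 2(b) uses several gains and moments across shots, which the theorem of Ref. [1] did not need. We do not know whether one fixed gain separates all inequivalent sources simultaneously. Theorem 4 gives no explicit bound on how small $\lambda$ must be. It also assumes a lossless oscillator that accumulates on the order of $\lambda^{-2}$ photons, well beyond the four-round experiment. Finally, we do not treat signals that vary within a symbol period, such as the filtered noise of Ref. [1], or functionals of the correlations between symbols.

## Methods

### Reservoir unitary

The gate sequence of Ref. [1] consists of $X_{\pi/2}$, a conditional displacement by $\pm\alpha$, the first input, $X_\pi$, the second input, a second conditional displacement, and $Y_{\pi/2}$. Each input displaces only the ground-state branch. By Eq. (1), the two branches undergo
$$D(-\alpha)D(\lambda u)D(\alpha)=e^{i\lambda a\cdot u}D(\lambda u),\qquad D(\alpha)D(\lambda v)D(-\alpha)=e^{-i\lambda a\cdot v}D(\lambda v),$$
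where $a=2i\alpha$. The first pulse gives the branches a relative phase $\pm i$, and the last pulse forms their sum and difference. This is Eq. (2).

The label $r$ is the qubit outcome times the sign of the qubit's state at the start of the round. That state is known from the preceding measurement, so the relabeling is a bijection of records. The factor $i$ is not displayed in the two-symbol state of Ref. [1], but it is needed to recover the probability $\cos^2(\lambda a\cdot u-\pi/4)$ given there for $u=v$.

### Repeated measurements

Put $\sigma_0=1$ and $z_n=\sigma_n\sigma_{n-1}$. The record distribution is determined by the correlators $\mathbb E\prod_nr_n^{e_n}z_n^{f_n}$ with $e_n,f_n\in\{0,1\}$. For fixed symbols, such a correlator equals
$$\langle0|T^{(1)}_{e_1f_1}\cdots T^{(M)}_{e_Mf_M}(I)|0\rangle,\qquad T_{ef}(X)=\mathcal S\Big(\sum_r r^eK_r^\dagger X\,\Pi^fK_r\Pi^f\Big).$$
Here $\mathcal S(X)=\frac12(X+\Pi X\Pi)$, and $T_{ef}$ acts on operators that commute with $\Pi$.

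Let $C(S)=\frac12[D(\lambda S)+D(-\lambda S)]$ and $\epsilon=(-1)^f$. Then
$$
\begin{aligned}
T_{00}C(S)&=\tfrac12\sum_{w=u,v}\cos(2\lambda^2S\wedge w)\,C(S),\\
T_{01}C(S)&=\tfrac14\sum_{w=u,v}\sum_\pm C(S\pm2w),\\
T_{1f}C(S)&=\tfrac12\sum_\pm\sin(\psi_\pm)\,C\big(S\pm(\epsilon u-v)\big),
\end{aligned}\tag{3}
$$
where $\psi_\pm=\lambda a\cdot(u+v)-\lambda^2[\epsilon\,u\wedge v\pm S\wedge(\epsilon u+v)]$.

To check this, note that for $e=0$ the sum over $r$ is $\frac12\sum_wD(-\lambda w)XD(\epsilon\lambda w)$. For $e=1$ it is
$$\tfrac i2e^{-i\lambda a\cdot(u+v)}D(-\lambda u)XD(\epsilon\lambda v)-\tfrac i2e^{i\lambda a\cdot(u+v)}D(-\lambda v)XD(\epsilon\lambda u).$$
Apply Eq. (1). For $e=1$, pairing $X=D(\pm\lambda S)$ in the second term with $X=D(\mp\epsilon\lambda S)$ in the first produces $\sin\psi_\pm$.

For independent symbols, each map is averaged separately. We use three consequences of Eq. (3).

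**(F1)** Each correlator is continuous in $\mu$ and entire in $\lambda$. At $\lambda=0$ it does not depend on $\mu$.

**(F2)** Applying the averaged maps to $I=C(0)$ gives $\int C(S)\,dm(S)$ for a compactly supported signed measure $m$ specified by Eq. (3). The correlator is $\int e^{-\lambda^2|S|^2/2}dm(S)$. None of the maps increases the total variation of $m$.

**(F3)** If $\mu$ is symmetric, the average of $T_{1f}$ vanishes. Indeed, substitute $(u,v)\to(-v,-u)$ and multiply the sign $\pm$ by $\epsilon$. This preserves the argument of $C$ and reverses $\psi_\pm$. For correlators built from $T_{00}$ and $T_{01}$, replacing $\mu$ by $L\mu$ with $|\det L|=1$ replaces $m$ by its image under $L$.

By (F2) and (F3), equivalent sources have identical record distributions.

### Output features and the linear layer

We use the Stone–Weierstrass theorem in the following form. On a compact Hausdorff space, a unital algebra of continuous real functions uniformly approximates every continuous function that takes equal values at any two points the algebra does not separate.

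We deduce Theorem 2(b) from 2(a). Necessity is immediate. For sufficiency, a product of central moments of independent shots is a central moment of their concatenation. Moment readouts therefore contain the unital algebra generated by the central moments of individual shots. It remains to show that these moments separate inequivalent sources.

Suppose they agree for $\mu$ and $\mu'$ on $\Lambda$, and hence at all gains by (F1). A bit with values $\pm1$ and mean $b(\lambda)$ has second and third central moments $1-b^2$ and $-2b(1-b^2)$. Thus $b^2=b'^2$ and $(b-b')(1-b^2)=0$. One of the two entire factors vanishes identically. If it is the second, both means are constant in $\lambda$, and they agree at $\lambda=0$. So $b=b'$ in either case. Means and central moments determine the record distribution, and Theorem 2(a) shows that the sources are equivalent. ∎

## Appendix A. Time-independent signals

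*Proof of Proposition 1.* Put $w=e^{-2|\beta|^2}\in[e^{-2},1]$. In Eq. (3), $S$ remains a real multiple of $\beta$, so $T_{00}$ acts as the identity. Any product of $n$ distinct $z$'s therefore has expectation
$$p_n=2^{-n}\sum_{l=0}^n\binom nl w^{(n-2l)^2}.$$
In particular $\mathbb E\sigma_n=p_n$. By triangularity, the constants and means span $\{w^{j^2}:j\ge0\}$. This span contains all outcome probabilities, as observed in Ref. [1]. Since $\operatorname{Cov}(\sigma_i,\sigma_j)=p_{|i-j|}-p_ip_j$, adding the covariances gives the span of $\{w^{i^2+j^2}:i,j\ge0\}$.

Müntz's theorem on $[b,1]$, with $0<b<1$, states that for integers $0=n_0<n_1<\cdots$ the span of the $w^{n_l}$ is dense exactly when $\sum_{l\ge1}1/n_l=\infty$ [12]. This sum converges for the squares. It diverges for the sums of two squares, which include all primes congruent to $1$ modulo $4$. ∎

## Appendix B. The weak-signal limit

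Write $c(p)+is(p)=\mathbb Ee^{ip\cdot u}$ with $c,s$ real. Let $A=2(\operatorname{adj}\Sigma)^{1/2}$, where adj is the adjugate. Then $|AS|^2=4\mathbb E(S\wedge u)^2$ and $A\Sigma A=4(\det\Sigma)I$. Define $\Phi_\mu:\mathbb R^2\to\mathbb R^3$ by
$$\Phi^0_\mu(x)=c(2Ax),\qquad \Phi^j_\mu(x)=s(Ax)\,a_j\cdot(\nabla c)(Ax),\quad j=1,2.$$
This map is even in $x$ and jointly continuous in $(\mu,x)$, and
$$\Phi^0_\mu(x)=1-8(\det\Sigma)|x|^2+O(|x|^4).\tag{4}$$

Let $O^0_n=z_n$. For $j=1,2$ and $n\equiv j\pmod2$, let $O^j_n=r_n(z_n-1)/(4\lambda)$. For $0<t<1$, consider the block of $2\lceil\lambda^{-3}\rceil$ rounds after round $\lfloor t\lambda^{-4}\rfloor$. Let $\hat Y^j_t$ be the average of $O^j_n$ over the rounds of this block in which it is defined. Let $B$ be standard planar Brownian motion started at $0$.

**Lemma 7.** *Let $\lambda\to0$ along a sequence, with sources $\mu_\lambda\to\mu$.*

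*(a) Fix $j_1,\dots,j_k$. Take rounds $n_1<\dots<n_k$ in which the $O^{j_i}$ are defined, with $\lambda^4n_i\to t_i$. Then*
$$\mathbb E\prod_iO^{j_i}_{n_i}=\int e^{-\lambda^2|S|^2/2}dm_\lambda(S).$$
*The measures $m_\lambda$ are supported in $|S|\le2k$, have bounded total variation, and converge weakly to a measure $m$ satisfying*
$$\int e^{ix\cdot AS}dm(S)=\mathbb E\prod_i\Phi^{j_i}_\mu(x+B_{t_i}).\tag{5}$$

*(b) The finite-dimensional distributions of $\hat Y_t$ converge to those of $\Phi_\mu(B_t)$.*

*Proof.* (a) Let $\nu_0$ be the law of $\pm2u$, with a fair sign. For $j=1,2$, define $\nu_j$ by
$$\int g\,d\nu_j=\tfrac14\mathbb E\Big[a_j\cdot(u+v)\,\big(g(\pm(u+v))-g(\pm(u-v))\big)\Big].$$
These measures depend weakly continuously on the source. Their Fourier transforms are $c(2p)$ and
$$-\tfrac12\mathbb E[a_j\cdot(u+v)\sin(p\cdot u)\sin(p\cdot v)]=s(p)\,a_j\cdot\nabla c(p).$$

For bounded $S$ we have $\lambda^{-1}\sin\psi_\pm=a\cdot(u+v)+O(\lambda)$. By Eq. (3), a round carrying $O^j$ therefore sends $C(S)$ to $\int C(S+y)\,d\nu_j(y)$. The error is a measure on $|y|\le2$ of total variation $O(\lambda)$.

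Work backward from the last round. After round $n_i$ has been applied, the argument of $C$ is $S_i=y_i+\dots+y_k$, with $|S_i|\le2k$. Put $n_0=t_0=0$. Each round strictly between $n_{i-1}$ and $n_i$ contributes the factor
$$\mathbb E\cos(2\lambda^2S_i\wedge u)=1-\tfrac12\lambda^4|A_{\mu_\lambda}S_i|^2+O(\lambda^8).$$
Hence $m_\lambda$ converges to the image under $S_1$ of
$$\exp\Big(-\tfrac12\sum_i(t_i-t_{i-1})|AS_i|^2\Big)\prod_id\nu_{j_i}(y_i).$$
Equation (5) follows from
$$\sum_iy_i\cdot A(x+B_{t_i})=x\cdot AS_1+\sum_iAS_i\cdot(B_{t_i}-B_{t_{i-1}}).$$

(b) Expand a mixed moment of block averages as an average over tuples of rounds. For tuples of distinct rounds, (a) with $x=0$ gives the required limit. The convergence is uniform, since (a) holds along every sequence of such tuples.

Now consider tuples whose repeated rounds have multiplicities $\ell_1,\dots,\ell_b\ge2$. They form a fraction $O(\lambda^{3\sum(\ell_i-1)})$ of all tuples. A round of multiplicity $\ell$ contributes a combination of $1,r,z,rz$ with coefficients $O(\lambda^{-\ell})$. A round of multiplicity one multiplies the total variation by $O(1)$, as in (a). These tuples therefore contribute $O(\lambda^{\sum(2\ell_i-3)})$, which tends to zero.

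All moments converge and the limit is bounded, so the distributions converge. ∎

## Appendix C. Reconstruction along a Brownian path

Call a vector-valued function $\Phi$ on $\mathbb R^2$ *admissible* if its components are Fourier transforms of even, compactly supported signed measures, and $\Phi^0=1-\kappa|x|^2+O(|x|^4)$ with $\kappa>0$. By Eq. (4), $\Phi_\mu$ is admissible when $\mu$ is planar. In this appendix a prime labels a second object, and a dot denotes the angular derivative on the unit circle.

### An algebra of observable functions

Write $\Gamma(f,g)=\nabla f\cdot\nabla g$. Given admissible $\Phi,\Phi'$, let $\mathcal M$ be the smallest algebra of pairs of functions that contains $(1,1)$ and all $(\Phi^j,\Phi'^j)$ and is closed under $\Gamma$. All operations are componentwise.

Let $\overline{\mathcal M}$ consist of the pairs of formal power series at $0$ that agree with elements of $\mathcal M$ to arbitrarily high order. It is closed under the same operations and under formal limits. Let $\mathcal G\subset\overline{\mathcal M}$ consist of the pairs of homogeneous polynomials of a common degree, and let $\mathcal T$ be the span of their restrictions to the unit circle.

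For homogeneous $h,k$, we have $\Gamma(h,k)=(\deg h)(\deg k)hk+\dot h\dot k$ on the circle. So $\mathcal T$ is a unital algebra closed under $(h,k)\mapsto\dot h\dot k$.

**Lemma 8.** *Suppose $\kappa=\kappa'$.*

*(a) $\mathcal G$ contains $(|x|^2,|x|^2)$ and every homogeneous part of $(\Phi^j,\Phi'^j)$.*

*(b) Let unit vectors $e,e'$ satisfy $h(e)=h'(e')$ for all $(h,h')\in\mathcal T$. If $\dot k(e)\ne0$ for some $(k,k')\in\mathcal T$, then there is $R\in O(2)$ with $Re=e'$ and $\Phi'\circ R=\Phi$.*

*Proof.* (a) Start with $f=(1-\Phi^0)/\kappa$, and likewise in the second component. Suppose $f=|x|^2+h_d+O(|x|^{d+1})$, with $h_d$ homogeneous of degree $d\ge3$. Then $\Gamma(f,f)=4|x|^2+4dh_d+O(|x|^{d+1})$, and so
$$\frac{d\,f-\Gamma(f,f)/4}{d-1}=|x|^2+O(|x|^{d+1}).$$
The same operation works in both components. Iterating it gives $(|x|^2,|x|^2)\in\overline{\mathcal M}$.

It follows that the Euler operator $\frac12\Gamma(|x|^2,\cdot)$ preserves $\overline{\mathcal M}$. It multiplies terms of degree $d$ by $d$, so polynomials in it extract any homogeneous part to any prescribed order.

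(b) We have $\dot k(e)^2=\dot k'(e')^2$. Orthogonal changes of variable commute with $\Gamma$. After composing $\Phi'$ with one, we may assume that $e'=e$ and $\dot k'(e)=\dot k(e)\ne0$.

We claim that all angular derivatives of $h$ and $h'$ agree at $e$, for every pair in $\mathcal T$. Order zero is the hypothesis, and order one follows by evaluating $\dot h\dot k$. Suppose the claim holds through order $n\ge1$. Apply it to $\dot h\dot k$, using
$$\partial_\theta^n(\dot h\dot k)=\dot k\,\partial_\theta^{n+1}h+\dot h\,\partial_\theta^{n+1}k+(\text{products of derivatives of order at most }n).$$
Taking $h=k$ gives order $n+1$ for $k$, and then the same identity gives it for every $h$.

Thus $h=h'$, since both are trigonometric polynomials. By (a), the entire functions $\Phi$ and $\Phi'$ have the same Taylor series. ∎

### One path determines the function

Call a continuous path $B:[0,1]\to\mathbb R^2$ with $B_0=0$ *regular* if:

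1. its quadratic covariation matrix on $[0,t]$, along dyadic partitions, is $tI$ for every $t$;
2. every unit vector is a limit of $B_{t_n}/|B_{t_n}|$ for some $t_n\downarrow0$.

Brownian motion is almost surely regular. The first property is Lévy's theorem on dyadic quadratic variation. The second follows from rotation invariance and Blumenthal's zero–one law, applied to countably many arcs.

For a regular path and smooth $f,g$, the dyadic covariation of $f(B)$ and $g(B)$ on $[0,t]$ is $\int_0^t\Gamma(f,g)(B_\tau)\,d\tau$. This is the pathwise covariation formula of Föllmer's calculus [11].

**Lemma 9.** *Let $\Phi,\Phi'$ be admissible and $B,B'$ regular, with $\Phi(B_t)=\Phi'(B'_t)$ on $[0,1]$. Then $\kappa=\kappa'$, and $\Phi'\circ R=\Phi$ for some $R\in O(2)$.*

*Proof.* The smooth pairs satisfying $f(B_t)=f'(B'_t)$ for all $t$ form an algebra. By the covariation formula and continuity, this algebra is closed under $\Gamma$. It therefore contains $\mathcal M$.

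Let $t\to0$ through times with $B_t\ne0$. Eventually $\Phi^0(B_t)<1$, so $B'_t\ne0$ too. The ratio $\Gamma(\Phi^0,\Phi^0)/(1-\Phi^0)$ tends to $4\kappa$ at the origin, so $\kappa=\kappa'$. Comparing the values of $1-\Phi^0$ then gives $|B'_t|/|B_t|\to1$.

For $(h,h')\in\mathcal G$ of degree $d$, approximation by an element of $\mathcal M$ gives
$$h(B_t)-h'(B'_t)=O(|B_t|^{d+1}).$$
Given a unit vector $e$, choose $t_n\downarrow0$ along which the direction of $B$ tends to $e$. Pass to a subsequence along which the direction of $B'$ tends to some $e'$. Dividing by $|B_{t_n}|^d$ shows that $h(e)=h'(e')$ for all pairs in $\mathcal T$.

If some first component in $\mathcal T$ is nonconstant, choose $e$ where its derivative is nonzero and apply Lemma 8(b). If some second component is nonconstant, exchange the roles. Otherwise every pair consists of equal constants, and Lemma 8(a) gives $\Phi=\Phi'$. ∎

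**Lemma 10.** *Let $\mu,\mu'$ be planar and $B,B'$ regular.*

*(a) If $\Phi^0_\mu(B)=\Phi^0_{\mu'}(B')$, then $\bar\mu'=L\bar\mu$ for some $L$ with $|\det L|=1$.*

*(b) If $\Phi_\mu(B)=\Phi_{\mu'}(B')$, then either $\mu'=\mu$, or $\mu$ is symmetric and $\mu'=L\mu$ with $|\det L|=1$.*

*Proof.* Apply Lemma 9 to the components that agree, and put $N=A'RA^{-1}$. By Eq. (4), $\det\Sigma=\det\Sigma'$, so $|\det N|=1$. Also $c'(Np)=c(p)$, which proves (a) with $L=N^{-T}$.

In case (b), the independence of $a_1,a_2$ gives $s'(Np)(\nabla c')(Np)=s(p)\nabla c(p)$. Multiplying by $N^T$ yields
$$s'(Np)\,\nabla c(p)=s(p)\,N^T\nabla c(p).\tag{6}$$
The map $\nabla c$ is a local diffeomorphism at $0$, because its derivative there is $-\Sigma$.

If $s\equiv0$, then Eq. (6) and analyticity give $s'\equiv0$, so both sources are symmetric. Otherwise $s\ne0$ on a dense open set, and Eq. (6) shows that $N^T$ has a nonempty open set of eigenvectors. Hence $N=\pm I$. Since $c'$ is even and $s'$ is odd, we obtain $c'=c$ and $s'=s$. ∎

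### Dependence on the starting point

The last lemma detects squeezing of the initial state.

**Lemma 11.** *Let $\Phi$ be admissible and scalar. Let $P$ be a homogeneous polynomial of positive even degree that is invariant under every $R\in O(2)$ with $\Phi\circ R=\Phi$. Suppose that $P(\nabla)U(0)=0$ for all functions*
$$U(x)=\mathbb E\prod_{i=1}^k\Phi(x+B_{t_i}),\qquad k\ge1,\quad 0<t_1<\dots<t_k<1.$$
*Then $P=0$.*

*Proof.* With $\tau_i=t_i-t_{i-1}$, we have $U=e^{\tau_1\Delta/2}\Phi\cdots e^{\tau_k\Delta/2}\Phi\,1$, where $\Phi$ acts by multiplication. This is entire in $x$ and the $\tau_i$, because $\Phi$ has compact Fourier support. Taking Taylor coefficients in $\tau$ gives $P(\nabla)(W1)(0)=0$ for every $W$ in the unital operator algebra generated by $\Delta$ and $\Phi$.

Form $\mathcal M,\mathcal G,\mathcal T$ with $\Phi'=\Phi$, and identify each pair with its common component. Multiplication operators satisfy $[[\Delta,f],g]=2\Gamma(f,g)$. The operator algebra therefore contains multiplication by every $f\in\mathcal M$, and $P(\nabla)\Delta^jf(0)=0$ for all $j$. Each of these identities involves finitely many derivatives, so it also holds for $h\in\mathcal G$.

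Let $\gamma$ be the standard Gaussian density. Every polynomial $q$ satisfies $\int q\gamma=(e^{\Delta/2}q)(0)$. Integrating by parts, we obtain
$$0=\int(P(\nabla)h)\,\gamma=\int hQ\gamma,\qquad Q=\gamma^{-1}P(\nabla)\gamma=P+(\text{terms of lower degree}).$$
Replace $h$ by $|x|^{2l}h$, use polar coordinates, and let $l\to\infty$. The radial integral of the top-degree term dominates the others, so $\int_{S^1}hP\,d\theta=0$. Hence $P$ is orthogonal to $\mathcal T$ on the circle.

If $\mathcal T$ contains only constants, then $\Phi$ is radial. In that case $P$ is constant on the circle and has mean zero, so $P=0$.

Otherwise take a nonconstant $k\in\mathcal T$. By Lemma 8(b) and the invariance of $P$, the function $\dot k^2P$ takes equal values at points that $\mathcal T$ does not separate. By Stone–Weierstrass it lies in the closure of $\mathcal T$, so $\int_{S^1}\dot k^2P^2\,d\theta=0$. Since $\dot k$ has finitely many zeros, $P=0$. ∎

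## Appendix D. Single-shot expressivity

*Proof of Theorem 4, (i) ⇒ (ii).* Let $\varepsilon>0$, and choose a compact set $\mathcal B$ of regular paths with Wiener measure greater than $1-\varepsilon$. On $\mathcal K\times\mathcal B$, consider the continuous functions
$$(\mu,B)\mapsto\Phi^j_\mu(B_t),\qquad 0<t<1,\quad j=0,1,2.$$
By Lemma 10(b) and (i), $F(\mu)$ takes equal values at points that these functions do not separate. So a polynomial in finitely many of them approximates $F$ within $\varepsilon$. Clip this polynomial to $[-\max|F|,\max|F|]$ and call the result $H$. For every $\mu\in\mathcal K$,
$$\mathbb E\big|H(\Phi_\mu(B_{t_1}),\dots,\Phi_\mu(B_{t_k}))-F(\mu)\big|\le\varepsilon(1+2\max|F|).$$
Choose $\varepsilon$ to make this less than $\delta$, and set $\hat F=H(\hat Y_{t_1},\dots,\hat Y_{t_k})$. For small $\lambda$, all the blocks lie within the first $\lceil\lambda^{-4}\rceil$ rounds.

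Suppose the error exceeded $\delta$ for sources $\mu_\lambda\in\mathcal K$ along a sequence $\lambda\to0$. A subsequence of these sources would converge in $\mathcal K$. Lemma 7(b) and the continuity of $F$ would then contradict the displayed bound.

*Proof of (ii) ⇒ (i).* Let $\mu$ be symmetric and $|\det L|=1$. There is a pure squeezed vacuum $|L\rangle$ with $\langle L|D(x)|L\rangle=e^{-|Lx|^2/2}$. It has even parity, and $\langle0|L\rangle\ne0$.

By (F2) and (F3), the record of $L\mu$ started from $|0\rangle$ has the same distribution as the record of $\mu$ started from $|L\rangle$. The total variation distance between the records of $\mu$ and $L\mu$ is therefore at most the trace distance
$$\vartheta=\sqrt{1-|\langle0|L\rangle|^2}<1,$$
whatever $M$ and $\lambda$ are. Integrate the triangle inequality $|F(\mu)-F(L\mu)|\le|\hat F-F(\mu)|+|\hat F-F(L\mu)|$ against the minimum of the two distributions. This gives $(1-\vartheta)|F(\mu)-F(L\mu)|\le2\delta$ for every $\delta>0$. ∎

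*Proof of Corollary 5.* Both sources are planar. Their supports have different sizes, so no invertible linear map relates them. Apply Theorem 4 with $F$ equal to $0$ on one and $1$ on the other, and threshold $\hat F$ at $1/2$. The error probability is at most $2\delta$.

For the lower bound, write $|\lambda\rangle=\sum_nb_n|n\rangle$. The average coherent state of $q$-PSK has the purification $\sum_nb_n|n\rangle|n\bmod q\rangle$. For $q=d$ and $q=2d$, these purifications have overlap at least
$$\sum_{n<d}|b_n|^2\ge1-\lambda^{2d}/d!.$$
With $N$ symbols, the trace distance is thus at most $\sqrt{2N\lambda^{2d}/d!}$. Error probability $1/3$ requires trace distance at least $1/3$. ∎

*Proof of Corollary 6.* Repeat the construction of $H$ with only $\Phi^0$, using Lemma 10(a). It remains to prove Lemma 7(b) for $\hat Y^0$ when the symbols are stationary and ergodic.

Condition on the symbols, and expand a mixed moment of block averages using Eq. (3). Tuples with repeated rounds contribute $O(\lambda^3)$. The factors from $T_{00}$ inside the blocks multiply to $1+O(\lambda)$. Those in a gap between blocks, or before the first block, multiply to
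$$\exp\Big(-\lambda^4\sum_n\big[(S\wedge u_n)^2+(S\wedge v_n)^2\big]+O(\lambda^4)\Big).$$
By stationarity and the mean ergodic theorem, this converges in probability to $\exp(-\frac12(t_i-t_{i-1})|AS|^2)$, uniformly for bounded $S$.

The remaining average is over increments $\pm2w$, with $w$ drawn from the empirical distribution of the symbols in the relevant block. These empirical distributions converge weakly to $\mu$ in probability. The conditional moments are bounded by $1$ and so converge in mean to the limits found in Lemma 7. ∎

## Appendix E. Identification from many shots

*Proof of Theorem 2(a).* Methods shows that equivalent sources have the same records. Conversely, suppose the record distributions of $\mu$ and $\mu'$ agree on $\Lambda$. By (F1) they agree at every gain. By Lemma 7, the processes $\Phi_\mu(B)$ and $\Phi_{\mu'}(B)$ have the same law.

If $\mu$ is not planar, then $A\Sigma A=0$ and $\Phi^0_\mu\equiv1$. If it is planar, Eq. (4) shows that $\Phi^0_\mu(B)$ is not identically $1$. So both sources are planar or neither is.

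### Planar sources

Take a compact set $\mathcal B$ of regular paths with Wiener measure greater than $1/2$. Its images under $\Phi_\mu$ and $\Phi_{\mu'}$ both have probability greater than $1/2$ under the common law, so they intersect. By Lemma 10(b), we may assume that $\mu$ is symmetric and $\mu'=L\mu$ with $|\det L|=1$. We must replace $L$ by an orthogonal map.

Let $G$ be the group of invertible linear maps that preserve $\mu$. It is a closed subgroup of $\Sigma^{1/2}O(2)\Sigma^{-1/2}$. Using its Haar probability measure, define the $G$-invariant polynomials
$$P_d(S)=\int_G\big(|gS|^{2d}-|LgS|^{2d}\big)\,dg,\qquad d\ge1.$$
We claim that they all vanish.

Take the measures $m_\lambda$ of Lemma 7(a), for the source $\mu$ and with all $j_i=0$. By (F3) they are $G$-invariant, and equality of the records gives
$$0=\int\big(e^{-\lambda^2|S|^2/2}-e^{-\lambda^2|LS|^2/2}\big)dm_\lambda=\sum_{d\ge1}\frac{(-\lambda^2/2)^d}{d!}\int P_d\,dm_\lambda .$$
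Suppose that $P_d$ is the first nonzero polynomial. Divide by $\lambda^{2d}$ and let $\lambda\to0$. The supports and total variations are bounded, so $\int P_d\,dm=0$.

Put $P(x)=P_d(A^{-1}x)$. By Eq. (5), $P(\nabla)U(0)=0$ for every $U$ in Lemma 11, with $\Phi=\Phi^0_\mu$. If $R\in O(2)$ preserves $\Phi^0_\mu$, then $A^{-1}R^TA\in G$, so $R$ preserves $P$. Lemma 11 gives $P=0$, a contradiction. This proves the claim.

Taking $2d$-th roots in $\int_G|gS|^{2d}dg=\int_G|LgS|^{2d}dg$ and letting $d\to\infty$ gives
$$\max_{g\in G}|gS|=\max_{g\in G}|LgS|\qquad\text{for all }S.\tag{7}$$

If $G$ is finite, the zero sets of the finitely many quadratic forms $|g_1S|^2-|Lg_2S|^2$ cover the plane. One of these forms must vanish identically. Then $R=Lg_2g_1^{-1}$ is orthogonal, and $\mu'=R\mu$.

If $G$ is infinite, then $\Sigma^{-1/2}G\Sigma^{1/2}$ contains every rotation. The measure $\Sigma^{-1/2}\mu$ is therefore invariant under rotations, and hence under all of $O(2)$. By Eq. (7), $\Sigma^{1/2}$ and $L\Sigma^{1/2}$ have the same operator norm. They also have the same absolute determinant, and so the same singular values. Thus $L\Sigma^{1/2}=R_1\Sigma^{1/2}R_2$ with $R_1,R_2\in O(2)$, and $\mu'=R_1\mu$.

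### Sources on a line

Write $u=xe$ and $v=ye$, where $e$ is a unit vector and $x,y$ are real. Put $Z=x+y$ and $b_j=a_j\cdot e$, and use primes for $\mu'$. All wedge products in Eq. (3) vanish, so
$$\mathbb Ez_1=\mathbb Ee^{-2\lambda^2x^2},\qquad \mathbb E[r_jz_j]=\mathbb E\big[\sin(\lambda b_jZ)\,e^{-\lambda^2Z^2/2}\big],\quad j=1,2.$$
The first identity shows that $x$ and $x'$ have the same even moments.

For odd $k$, let $J_k(b)=\mathbb E(b+\zeta)^k$ with $\zeta$ standard normal. This function is odd and strictly increasing. Since $\sin(bt)e^{-t^2/2}=\operatorname{Im}\mathbb Ee^{it(b+\zeta)}$, the second identity gives
$$\mathbb E[Z^k]\,J_k(b_j)=\mathbb E[Z'^k]\,J_k(b'_j)\qquad(k\text{ odd},\ j=1,2).\tag{8}$$
We use two further facts. First, $b_1^2+b_2^2=b_1'^2+b_2'^2>0$. Second, for odd $k$, $\mathbb EZ^k$ equals $2\mathbb Ex^k$ plus products of a lower odd moment and a lower even moment of $x$.

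If all odd moments of $Z$ vanish, then by Eq. (8) so do those of $Z'$. By induction, $x$ and $x'$ are symmetric. They then have the same law, and $\mu'$ is a rotation of $\mu$.

Otherwise choose an odd $k$ with $\mathbb EZ^k\ne0$. Then $\mathbb EZ'^k\ne0$. After replacing $(e',x')$ by $(-e',-x')$ if necessary, we have $J_k(b_j)=tJ_k(b'_j)$ for $j=1,2$ and some $t>0$. If $t>1$, monotonicity gives $b_1^2+b_2^2>b_1'^2+b_2'^2$, and $t<1$ gives the reverse inequality. So $t=1$ and $e=e'$. Equation (8) now shows that all odd moments of $Z$ and $Z'$ agree. By induction so do those of $x$ and $x'$, and $\mu=\mu'$. ∎

### Fixed gain and photon loss

*Proof of Corollary 3.* By Theorem 2(a), the difference between the two sources in some correlator is a nonzero entire function of $\lambda$. Let $M$ be the length of that correlator. Its zeros are locally finite, which proves (a).

In case (b), the correlator involves only parities, by (F3). By Eq. (3), the difference is a nonempty finite sum $\sum_lb_le^{\gamma_l\lambda^2}$, with nonzero algebraic $b_l$ and distinct algebraic $\gamma_l$. The Lindemann–Weierstrass theorem [13] states that exponentials of distinct algebraic numbers are linearly independent over the algebraic numbers. The sum is therefore nonzero when $\lambda^2>0$ is algebraic.

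For (c), the loss channel acts on coherent-state dyads by
$$|x\rangle\langle y|\mapsto e^{(1-\eta^2)(\bar yx-|x|^2/2-|y|^2/2)}\,|\eta x\rangle\langle\eta y|.$$
Displacements and parity also send such dyads to multiples of such dyads. Each correlator is thus an average, over bounded symbols, of a finite sum of exponentials of polynomials in $(\lambda,\eta)$. The difference is entire in both variables and is not identically zero at $\eta=1$. Its real zero set therefore has measure zero. ∎
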